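# A Short Proof of the Network Flow Formulations for Order Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The choice probabilities predicted by a random preference model form a polytope. For the models based on linear orders, weak orders, interval orders and semiorders, Davis-Stober, Doignon, Fiorini, Glineur and Regenwetter proved that this polytope is a projection of the flow polytope of an explicit network. We obtain their four theorems from a single half-page argument, which assigns dates to the arcs of a path. It requires neither a perturbation of intervals nor a quoted theorem on semiorders. A direct count of the arcs sharpens their size bound for semiorders from $e^2\,n\,n!$ to $2e^2\,n!$. As separate complements, we shorten the proof of their exponential lower bound and give a semiorder formulation of size $2^{O(n\log\log n)}$.

## 1. Introduction

People who face the same pair of options repeatedly do not always make the same choice. Random preference models account for this variability by a probability distribution over preference relations of a given type. To test such a model, one must decide whether a vector of choice probabilities lies in a certain polytope. For linear orders, weak orders, interval orders and semiorders, all facets of that polytope are known only when there are few alternatives.

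Davis-Stober, Doignon, Fiorini, Glineur and Regenwetter (2018) circumvented this obstacle by writing each of the four polytopes as a projection of a network flow polytope. The network for linear orders had appeared in Fiorini (2004), and Doignon and Saito (2022) later studied adjacency on all four flow polytopes.

The original proof, the only one we know that covers all four types, takes them in turn. For interval orders, it perturbs a representation until all endpoints are distinct. For semiorders, it passes to representations without nested intervals and perturbs those. It then returns to semiorders by quoting the theorem that non-nested intervals can be given equal lengths (Roberts, 1969; Bogart & West, 1999). The sizes come from bijections with words and from a double sum.

In this article, we keep the networks and the projection of Davis-Stober et al., together with their idea of sweeping through a representation from left to right. We remove the steps just listed. The main observation is that *any* increasing assignment of dates to the arcs of a path represents the relation onto which the path projects. Three of the four types accept arbitrary dates, and for semiorders a greedy choice gives intervals of length one. In the opposite direction, a rule for simultaneous events replaces the perturbations. Non-nested representations never appear.

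The greedy choice is related to the proof of Bogart and West (1999), who also work from left to right. They repeatedly rescale a given representation, whereas we start from the path and never move an endpoint once it is placed.

Sections 2 and 3 define the polytopes and the networks. Section 4 proves the main theorem, with no appeal to outside results. Section 5, which that proof does not use, asks how small an extended formulation can be. Numbered results of Davis-Stober et al. are cited from the arXiv version of their paper.

## 2. Pairwise Preferences, their Representations and their Polytopes

Let $S$ be a set of $n\ge1$ alternatives. A *representation* of a relation $R$ on $S$ is a pair of mappings $\ell,h:S\to\mathbb R$ with $\ell\le h$ and
$$
i\,R\,j\iff h(i)<\ell(j). \tag{1}
$$
The relation $R$ is

- an *interval order* (IO) if it has a representation;
- a *semiorder* (SO) if it has one with $h-\ell$ constant;
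- a *weak order* (WO) if it has one with $h=\ell$;
- a *linear order* (LO) if it has one with $h=\ell$ injective.

The first two definitions are those of Davis-Stober et al.; Remark 2 treats their axiomatic versions. The last two agree with the usual ones. Indeed, an asymmetric and negatively transitive relation is represented by $\ell(j)=h(j)=|\{i\mid i\,R\,j\}|$, and this mapping is injective when the relation is complete.

Write $S\star S$ for the set of ordered pairs of distinct alternatives, and $x^R\in\mathbb R^{S\star S}$ for the characteristic vector of $R$. For each type $M\in\{\mathrm{LO},\mathrm{WO},\mathrm{IO},\mathrm{SO}\}$, the *order polytope* is
$$
P_M^S:=\operatorname{conv}\{x^R\mid R\text{ is an order of type }M\text{ on }S\}.
$$

## 3. Network Flows and Order Polytopes

### 3.1. The concepts of an extended formulation and of a flow polytope

An *extended formulation* of a polytope $P$ is a system of linear equations and inequalities describing a polytope that has $P$ as an affine image. Its *size* is its number of inequalities.

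Let $D=(N,A)$ be an acyclic network in which no arc enters the source $s$ or leaves the sink $t$. Its *flow polytope* $F(D)\subseteq\mathbb R^A$ is the convex hull of the characteristic vectors $\chi^\Gamma$ of the $s$–$t$ paths $\Gamma$. It has the classical description, of size $|A|$,
$$
\Phi\ge0,\qquad \sum_{a\text{ leaves }s}\Phi_a=1,\qquad \sum_{a\text{ enters }v}\Phi_a=\sum_{a\text{ leaves }v}\Phi_a\quad(v\ne s,t). \tag{2}
$$
We recall the reason. Every $\chi^\Gamma$ satisfies (2). Conversely, by conservation, any arc with positive flow extends to an $s$–$t$ path of such arcs. Subtracting the largest possible multiple of this path, and repeating, writes $\Phi$ as a nonnegative combination of paths. The equation at $s$ makes the coefficients sum to one.

### 3.2. The four networks

It helps to picture a room that each alternative visits once. A node records the set $X$ of alternatives that have arrived and the set $Y\subseteq X$ of those that have left. At the source nobody has arrived, and at the sink everybody has left. In these terms, the networks of Davis-Stober et al. are as follows.

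- In $D_{\mathrm{IO}}^S$, the nodes are the pairs $(X,Y)$ with $Y\subseteq X\subseteq S$. Along an arc, either one alternative arrives or one alternative in the room leaves.
- In $D_{\mathrm{SO}}^S$, the room is a queue. The nodes are the triples $(X,Y,L)$, where $L$ is a linear order on $X\setminus Y$. Along an arc, either one alternative arrives at the end of $L$ or the first alternative of $L$ leaves.
- In $D_{\mathrm{WO}}^S$, nobody stays. The nodes are the subsets $X$ of $S$, with $Y=X$. There is an arc $(X,Z)$ whenever $X\subsetneq Z$, along which the members of $Z\setminus X$ both arrive and leave.
- The network $D_{\mathrm{LO}}^S$ retains only the arcs of $D_{\mathrm{WO}}^S$ with $|Z\setminus X|=1$.

All four are acyclic, since $|X|+|Y|$ increases along each arc. In all four, the projection $\pi:\mathbb R^A\to\mathbb R^{S\star S}$ is
$$
\pi(\Phi)_{(i,j)}:=\sum\{\Phi_a\mid i\in Y\text{ at the tail of }a,\text{ and }j\text{ arrives along }a\}. \tag{3}
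$$

## 4. The Flow Polytopes as Extended Formulations

**Lemma 1.** *The networks $D_{\mathrm{LO}}^S$, $D_{\mathrm{WO}}^S$, $D_{\mathrm{IO}}^S$ and $D_{\mathrm{SO}}^S$ have respectively*
$$
n\,2^{n-1},\qquad 3^n-2^n,\qquad 2n\,3^{n-1},\qquad 2\,n!\sum_{k=0}^{n-1}\frac{2^k}{k!}
$$
*arcs. The last number is less than $2e^2\,n!$.*

*Proof.* An arc of $D_{\mathrm{LO}}^S$ is given by the alternative that moves and one of two states for each other alternative. An arc of $D_{\mathrm{IO}}^S$ is given by one of $2n$ moves and one of three states for each other alternative. For $D_{\mathrm{WO}}^S$, there are $3^n$ pairs $X\subseteq Z$, of which $2^n$ have $X=Z$.

In $D_{\mathrm{SO}}^S$, the nodes with a nonempty queue correspond bijectively to the arrival arcs (as their heads) and to the departure arcs (as their tails). There are $(n!/k!)\,2^k$ nodes with exactly $k$ alternatives outside the queue. ∎

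**Theorem 1** (Davis-Stober et al., 2018, Theorems 1–4). *For each of the four types $M$, the projection $\pi$ maps $F(D_M^S)$ onto $P_M^S$. Hence (2) is an extended formulation of $P_M^S$, with the size given in Lemma 1.*

*Proof.* Along an $s$–$t$ path $\Gamma$, each alternative arrives once and leaves once. So (3) gives $\pi(\chi^\Gamma)=x^{R_\Gamma}$, where
$$
i\,R_\Gamma\,j\iff\text{the departure arc of }i\text{ strictly precedes the arrival arc of }j. \tag{4}
$$
As $\pi$ is linear, it suffices to show that the relations $R_\Gamma$ are exactly the orders of type $M$.

*From paths to orders.* Give the successive arcs of $\Gamma$ strictly increasing real dates. Let $\ell(i)$ and $h(i)$ be the dates at which $i$ arrives and leaves. By (4), the pair $(\ell,h)$ represents $R_\Gamma$. This settles type IO. It also settles WO, where $h=\ell$, and LO, where moreover $\ell$ is injective.

For SO, we choose the dates one at a time. Say that an alternative $i$ in the queue is *due* at $\ell(i)+1$. We keep all due dates later than the last date used, as follows. An arrival receives any date after the last one and before all current due dates. A departure receives the due date of the alternative that leaves; this precedes all other due dates, because that alternative arrived first. In the end $h=\ell+1$, so $R_\Gamma$ is a semiorder.

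*From orders to paths.* Take a representation $(\ell,h)$ of $R$ as in the definition of type $M$. Let each $i$ arrive at date $\ell(i)$ and leave at date $h(i)$, and list these events chronologically. For WO and LO, all events of the same date form one arc. For IO and SO, each event forms its own arc. Among simultaneous events we then put arrivals before departures, and otherwise follow a fixed numbering of $S$. If $h-\ell$ is constant, the alternatives leave in their order of arrival, as the queue requires.

In every case we obtain an $s$–$t$ path $\Gamma$ of $D_M^S$ on which the condition in (4) holds exactly when $h(i)<\ell(j)$. Thus $R_\Gamma=R$. ∎

**Remark 1.** Lemma 1 implies the size bound $e^2\,n\,n!$ that Davis-Stober et al. state for semiorders (when $n=1$, there are two arcs). The exact formula in their Lemma 2 is an overcount. It allows a departure arc for every member of the queue, although only the first may leave. For $n=4$, the network has $304$ arcs rather than $520$.

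**Remark 2.** Interval orders are often defined instead as the irreflexive relations satisfying (I) below, and semiorders as those that also satisfy (S):
$$
\begin{aligned}
&\text{(I)} && (i\,R\,j\text{ and }i'\,R\,j')\implies(i\,R\,j'\text{ or }i'\,R\,j),\\
&\text{(S)} && (k\,R\,i'\text{ and }i'\,R\,j)\implies(k\,R\,i\text{ or }i\,R\,j).
\end{aligned}
$$
No representation theorem is needed under these definitions either. The orders of Section 2 satisfy their axioms, as one sees by comparing $h(i)$ with $h(i')$. Conversely, a path can be read off the classical chain of predecessor sets (see Fishburn, 1985).

By (I), the sets $B_j:=\{i\mid i\,R\,j\}$ are nested. Number the alternatives so that $B_1\subseteq\dots\subseteq B_n$, listing those with more successors first in case of a tie. Irreflexivity gives $B_j\subseteq\{1,\dots,j-1\}$. For $j=1,\dots,n$, let the members of $B_j$ still in the room leave in increasing order, and then let $j$ arrive. Finally, empty the room in increasing order. This path $\Gamma$ has $R_\Gamma=R$.

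Under (S), each $B_j$ is an initial segment, so $\Gamma$ respects the queue. Indeed, suppose that $i<i'$, $i'\in B_j$ and $i\notin B_j$. Then $i'$ has more successors than $i$, so the tie rule yields some $k\in B_{i'}\setminus B_i$, contrary to (S). Dating $\Gamma$ as above now reproves the representation theorems of Fishburn (1970) and of Scott and Suppes (1958).

## 5. Optimality

Throughout this section, $n\ge2$ and logarithms are in base 2.

### 5.1. A lower bound for the four polytopes

Davis-Stober et al. obtain an exponential lower bound from two results. The correlation polytope has no small extended formulation (Fiorini, Massar, Pokutta, Tiwary & de Wolf, 2015; Kaibel & Weltge, 2015), and it is affinely equivalent to a face of a linear order polytope (Maksimenko, 2017).

The second result can be avoided. The argument of Kaibel and Weltge applies directly to the classical *fence inequalities* (Grötschel, Jünger & Reinelt, 1985; Cohen & Falmagne, 1990), evaluated at linear orders that also occur in Maksimenko's Lemma 1. The next lemma and its proof are due to Kaibel and Weltge.

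**Lemma 2.** *Let $\mathcal C$ be a set of pairs of disjoint subsets of $\{1,\dots,m\}$ such that $|I\cap J'|\ne1$ for all $(I,J),(I',J')\in\mathcal C$. Then $|\mathcal C|\le2^m$.*

*Proof.* The case $m=0$ is clear. For $m\ge1$, the pairs $(I\cup\{m\},J)$ and $(I,J\cup\{m\})$ cannot both lie in $\mathcal C$. We can therefore split $\mathcal C$ into a part where $m$ is never in the first set and a part where it is never in the second, in such a way that deleting $m$ is injective on each part. Both images satisfy the hypothesis for $m-1$, and induction concludes the proof. ∎

**Theorem 2** (Davis-Stober et al., 2018, Section 7). *Every extended formulation of one of the four polytopes $P_M^S$ has size at least $(3/2)^{\lfloor n/2\rfloor}$.*

*Proof.* Let $m=\lfloor n/2\rfloor$, and pick distinct alternatives $u_1,\dots,u_m,v_1,\dots,v_m$. For $I\subseteq\{1,\dots,m\}$, the fence inequality reads
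$$
f_I(x):=1-\sum_{i\in I}x_{(u_i,v_i)}+\sum_{i,j\in I,\ i\ne j}x_{(u_i,v_j)}\ \ge\ 0 .
$$
It is valid for all four polytopes. Indeed, if an interval order contains $k\ge1$ pairs $(u_i,v_i)$ of the first sum, then the $u_i$ among them with least $h(u_i)$ contributes at least $k-1$ to the second.

For $J\subseteq\{1,\dots,m\}$, take a linear order $L_J$ that lists the $v_j$ with $j\notin J$, then the $u_j$ with $j\in J$, then the $v_j$ with $j\in J$, and then the rest. It is an order of all four types, and $u_i\,L_J\,v_j$ holds exactly when $i,j\in J$. Hence
$$
f_I(x^{L_J})=(|I\cap J|-1)^2 .
$$

Now let a polytope $Q$, described with $r$ inequalities, project onto $P_M^S$. Choose a preimage $q_J\in Q$ of each $x^{L_J}$. Let $G_I$ be the face of $Q$ formed by the points whose image satisfies $f_I=0$. Then $q_J\in G_I$ exactly when $|I\cap J|=1$. So to each of the $3^m$ disjoint pairs $(I,J)$ we can assign an inequality that is tight on $G_I$ but not at $q_J$. If $(I,J)$ and $(I',J')$ receive the same inequality, then $q_{J'}\notin G_I$, that is, $|I\cap J'|\ne1$. Lemma 2 gives $3^m\le r\,2^m$. ∎

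For linear, weak and interval orders, the least size of an extended formulation is therefore $2^{\Theta(n)}$.

### 5.2. The case of the semiorder polytope

Davis-Stober et al. ask whether the semiorder polytope has a smaller formulation than theirs, which has size $2^{\Theta(n\log n)}$. Working with intervals of length one leads to such a formulation. We record the queue only when it is short, and in between we sort by fractional parts. This adapts the two-level dynamic program of Bliznets, Fomin, Pilipczuk and Pilipczuk (2015) for proper interval completion, and an ordering used in exact algorithms for bandwidth (see Cygan & Pilipczuk, 2010).

**Theorem 3.** *The polytope $P_{\mathrm{SO}}^S$ is a linear image of the flow polytope of an acyclic network with at most $2^{n\log\log n+O(n)}$ arcs.*

*Proof.* Consider a linear order $L$ on $S$ and disjoint, possibly empty *layers* $V_0,\dots,V_p$ with union $S$ and $V_0=V_p=\varnothing$. For $i\in V_a$ and $j\in V_b$, set
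$$
i\,R\,j\iff b\ge a+2,\ \text{ or }\ (b=a+1\text{ and }i\,L\,j). \tag{5}
$$
These relations are exactly the semiorders. Indeed, (5) is represented by $\ell(i)=a+g(i)$ and $h=\ell+1$, where $g:S\to[0,1)$ increases strictly along $L$. Conversely, by the proof of Theorem 1, every semiorder has a representation with $h=\ell+1$. Form the layers according to the integer part of $\ell$, and let $L$ sort by fractional part, with higher layers first in case of a tie.

Call a set *small* if it has at most $n/\log n$ elements. It then carries at most $2^n$ linear orders. A *block* consists of disjoint subsets $Y,W_0,\dots,W_k$ of $S$, with $k\ge1$, and linear orders $L_0$ on $W_0$ and $L_k$ on $W_k$. We require that $W_0$ and $W_k$ be small, that $W_1,\dots,W_{k-1}$ not be small, and that $W:=W_0\cup\dots\cup W_k$ be nonempty.

To build the network, start from the nodes of $D_{\mathrm{SO}}^S$ whose queue is small; these include $s$ and $t$. For each block, add a separate copy of $D_{\mathrm{LO}}^W$, keeping only the nodes that meet $W_0$ and $W_k$ in initial segments of $L_0$ and $L_k$. Identify the source and the sink of this copy with
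$$
(Y\cup W_0,\ Y,\ L_0)\qquad\text{and}\qquad(Y\cup W,\ Y\cup(W\setminus W_k),\ L_k).
$$
The total size of the first two components increases from the one to the other, so the network is acyclic. The paths across a block correspond to the linear orders on $W$ extending $L_0$ and $L_k$.

Define a linear map as follows. The unit vector of an arc $(U,U\cup\{j\})$ with $j\in W_b$ goes to zero if $b=0$, and otherwise to the characteristic vector of
$$
\bigl(Y\cup W_0\cup\dots\cup W_{b-2}\cup(W_{b-1}\cap U)\bigr)\times\{j\}.
$$

An $s$–$t$ path crosses a sequence of blocks, and the last layer of each, with its order, is the first layer of the next. The layers thus concatenate to a sequence $V_0,\dots,V_p$. The orders chosen in the blocks merge successively into a linear order $L$ on $S$, because two linear orders that agree on their common elements have a common extension. Each alternative lies in a noninitial layer of exactly one of these blocks. Hence the path is mapped to $x^R$, with $R$ as in (5).

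Conversely, given layers and $L$, cut the sequence at every small layer, discard the pieces with empty union, and restrict $L$ to each remaining piece. This gives an $s$–$t$ path that is mapped to $x^R$. So the image of the flow polytope is $P_{\mathrm{SO}}^S$.

Finally, every block has $k\le1+\log n$, and each alternative lies in one of its $k+2$ sets or in none. There are thus at most $(1+\log n)(4+\log n)^n\,4^n$ blocks, each with at most $n\,2^{n-1}$ arcs. ∎

## 6. Conclusions and Discussion

The four flow formulations hold for one reason. A path is a schedule of arrivals and departures, and the projection records who leaves before whom arrives. Dating the schedule gives a representation of the right type, and sorting a representation gives back a schedule.

For semiorders, Theorems 2 and 3 place the least size of an extended formulation between $2^{\Omega(n)}$ and $2^{O(n\log\log n)}$. We do not know whether $2^{O(n)}$ can be attained.

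## References

Bliznets, I., Fomin, F. V., Pilipczuk, M., & Pilipczuk, M. (2015). A subexponential parameterized algorithm for Proper Interval Completion. *SIAM Journal on Discrete Mathematics*, 29. arXiv:1402.3472.

Bogart, K. P., & West, D. B. (1999). A short proof that "proper = unit". *Discrete Mathematics*, 201, 21–23.

Cohen, M., & Falmagne, J.-C. (1990). Random utility representation of binary choice probabilities: A new class of necessary conditions. *Journal of Mathematical Psychology*, 34, 88–94.

Cygan, M., & Pilipczuk, M. (2010). Bandwidth and distortion revisited. arXiv:1004.5012.

Davis-Stober, C. P., Doignon, J.-P., Fiorini, S., Glineur, F., & Regenwetter, M. (2018). Extended formulations for order polytopes through network flows. *Journal of Mathematical Psychology*, 87, 1–10. arXiv:1710.02679.

Doignon, J.-P., & Saito, K. (2022). Adjacencies on random ordering polytopes and flow polytopes. arXiv:2207.06925.

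Fiorini, S. (2004). A short proof of a theorem of Falmagne. *Journal of Mathematical Psychology*, 48, 80–82.

Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R., & de Wolf, R. (2015). Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62, Article 17.

Fishburn, P. C. (1970). Intransitive indifference with unequal indifference intervals. *Journal of Mathematical Psychology*, 7, 144–149.

Fishburn, P. C. (1985). *Interval Orders and Interval Graphs*. Wiley.

Grötschel, M., Jünger, M., & Reinelt, G. (1985). Facets of the linear ordering polytope. *Mathematical Programming*, 33, 43–60.

Kaibel, V., & Weltge, S. (2015). A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry*, 53, 397–401.

Maksimenko, A. N. (2017). Boolean quadric polytopes are faces of linear ordering polytopes. arXiv:1704.06170.

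Roberts, F. S. (1969). Indifference graphs. In F. Harary (Ed.), *Proof Techniques in Graph Theory* (pp. 139–146). Academic Press.

Scott, D., & Suppes, P. (1958). Foundational aspects of theories of measurement. *Journal of Symbolic Logic*, 23, 113–128.
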